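# TailCost: Cost-sensitive Boosting That Is Nearly Optimal for Every Cost Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaCost bounds the cumulative training cost by the total cost of the sample times a product of per-round factors. We show that the total cost can be replaced by a tail of the cost sequence, and we determine which tail. Suppose that a weak learner with edge $\gamma\le 1/2$ is called $T$ times, and let $\varepsilon=(1-\gamma^2)^{T/2}$. For every cost vector, the best possible guarantee for a weighted vote is $\varepsilon$ times the cost of all but the $T/\varepsilon$ most expensive examples, up to a change of $\varepsilon$ by a factor polylogarithmic in $1/\varepsilon$. This gives the number of rounds needed to reach a target cost, with the exact leading constant and uniformly in $\gamma$. The upper bound comes from a new algorithm, TailCost. The lower bound applies to every booster that outputs a weighted vote.

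## 1 Introduction

In applications such as fraud detection, each example has its own misclassification cost, and a few examples may carry most of the total. Fan, Stolfo, Zhang and Chan [5] designed AdaCost for this setting. Their main theorem bounds the cumulative training cost by $d\prod_t Z_t$, where $d$ is the sum of all costs and $Z_t$ is the normalization factor of round $t$. With neutral cost adjustment and edges at least $\gamma$, it gives $d\varepsilon$ for $\varepsilon=(1-\gamma^2)^{T/2}$, as does AdaBoost [7, 17] started from cost-proportional weights. For binary hypotheses, boost-by-majority [6] lowers $\varepsilon$ to a binomial tail. Each of these bounds is proportional to $d$, however the cost is spread over the examples.

We ask for the best guarantee for each individual cost vector. Sort the costs so that $c_1\ge\dots\ge c_m$, and define the *tail cost*

$$d(s)=\sum_{i>s}c_i\qquad(s\ge 0).$$

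We prove that the optimal guarantee after $T$ rounds lies between two values of

$$\eta\cdot d(T/\eta),$$

where both values of $\eta$ equal $\varepsilon$ up to factors polylogarithmic in $1/\varepsilon$. For costs $c_i=i^{-s}$ with $s>1$, this multiplies the exponent of convergence by $s$. For geometric costs, convergence becomes doubly exponential, and AdaCost does not achieve this. The optimal number of rounds for bringing the cost below $L$ is

$$\frac{\ln N+O(\ln\ln N)}{-\frac12\ln(1-\gamma^2)},\qquad N=\sum_i\min\Big\{\gamma^2,\frac{c_i}{L}\Big\},$$

whenever $N$ exceeds an absolute constant. The bound $d\varepsilon$ gives $d/L$ in place of $N$.

Section 2 presents TailCost, proves its cost bound and discusses its parameters. Section 3 proves the lower bound and combines the two. The paper is theoretical throughout: we count calls to the weak learner and measure cost on the training set.

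---

- Given: $\mathcal S=\{(x_1,c_1,y_1),\dots,(x_m,c_m,y_m)\}$, a scale $k>0$, and base weights $b_i\in(0,1]$ with $\sum_i b_i\le k$, such as those in (8).
- Initialize $K_1=\Delta$, the set of all distributions on the examples.
- For $t=1,\dots,T$:
  1. Train the weak learner on $D_t=\operatorname{center}(K_t)$, defined in (2).
  2. Receive $h_t:\mathcal X\to[-1,1]$ and set $u_t(i)=y_ih_t(x_i)$.
  3. Update $K_{t+1}=\{D\in K_t: D\cdot u_t\le0\}$. Leave the loop if this set is empty.
- Output $H(x)=\operatorname{sign}(f(x))$, where $f=\sum_t\alpha_th_t$ and the $\alpha_t\ge0$ minimize
$$\sum_i c_i\max\{0,\,1-y_if(x_i)\}.$$

**Figure 1: TailCost**

---

## 2 TailCost Algorithm

### 2.1 Difference from AdaCost

Figure 1 gives the algorithm. Labels lie in $\{-1,+1\}$. Examples of cost zero are discarded, so that $c_1\ge\dots\ge c_m>0$. The *edge* of round $t$ is $r_t=D_t\cdot u_t$. A tied vote counts as a mistake, so

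$$\operatorname{cost}(H)=\sum_i c_i[\![H(x_i)\ne y_i]\!]=\sum_i c_i[\![y_if(x_i)\le 0]\!].$$

We write $x_+=\max\{x,0\}$ and take $0\ln0=0$.

AdaCost maintains one distribution. TailCost maintains the set of all distributions on which no hypothesis so far has a positive edge, and it trains on a center of this set. For $a\in[0,\infty)^m$, $D\in\Delta$ and $z\in\mathbb R^m$, let

$$\rho(a)=\sum_i\Big(a_i\ln\frac{a_i}{b_i}-(1+a_i)\ln(1+a_i)\Big),\qquad F(D,z)=\rho(kD)+\tfrac12\|z-kD\|_2^2. \tag{1}$$

The $i$-th term of $\rho$ has second derivative $1/a_i-1/(1+a_i)>0$. Hence $F$ is jointly convex, and strictly convex in $D$.

For a nonempty closed convex set $K\subseteq\Delta$, let $F_K(z)=\min_{D\in K}F(D,z)$. The minimizer $P_K(z)$ is unique and continuous in $z$. Define

$$W(K)=(2\pi)^{-m/2}\int_{\mathbb R^m} e^{-F_K(z)}\,dz,\qquad \operatorname{center}(K)=\frac{\int P_K(z)\,e^{-F_K(z)}\,dz}{\int e^{-F_K(z)}\,dz}. \tag{2}$$

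We put $F_\emptyset=+\infty$ and $W(\emptyset)=0$. Lemma 1 shows that the integrals converge. The function $\rho$ acts as a relative entropy in which the logarithmic penalty on an example stops growing once its weight passes $1/k$. The quadratic term supplies the curvature that this truncation removes.

Several ingredients come from earlier work. Constraining the edges of all past hypotheses is the idea of totally corrective boosting [20]. The final linear program, and its duality with capped distributions, are as in LPBoost [4] and SoftBoost [19]. With $\rho=0$, $W(K)$ would be the Wills functional of $kK$ in Hadwiger's integral form [10]. Cutting through a mean is the classical center-of-gravity method, and one step of Lemma 2 adapts a known short proof of Grünbaum's inequality [9].

Cost-sensitive boosters after AdaCost modify the update or the surrogate loss [13, 18]. Others have argued that initial weights or calibrated outputs serve equally well [12, 14]. Bressan et al. [2, 3] attach costs to types of mistakes and characterize the weak guarantees that can be boosted. These works do not determine the optimal guarantee for a given vector of example costs.

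For equal costs, boost-by-majority is essentially optimal among majority votes on large samples [6, 16]. Klein and Young [11] use random matrices to bound the size of weighted votes from below. Grønlund, Larsen and Mathiasen [8] show that $\Theta(\ln(v^2m)/v^2)$ hypotheses are needed in the worst case, and suffice, to come within $v$ of the best margin. Their algorithm makes order $\ln(m)/v^2$ calls and then discards hypotheses. Our bounds count all calls, allow arbitrary costs, and have matching leading constants.

### 2.2 Training Misclassification Cost Upper Bound

We first bound the range of $W$ and then show that each round reduces it.

**Lemma 1** *(a) $W(\Delta)\le(6e)^k$. (b) For every $D\in K$,*

$$W(K)\ge\exp\Big(-k\sum_iD(i)\ln\frac{\min\{1,kD(i)\}}{b_i}\Big).$$

**Proof:** (a) Let $g(a)=(1+a)^{1+a}a^{-a}$. For $0<x<1$, the function $x^ag(a)$ is log-concave in $a$ and stationary at $a=x/(1-x)$. Thus

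$$\sup_{a\ge0}x^ag(a)=\frac1{1-x}. \tag{3}$$

If $a=kD$, then $\sum_i a_i=k$, so $e^{-\rho(a)}=6^k\prod_i(b_i/6)^{a_i}g(a_i)$. Maximizing over each coordinate separately gives $W(\Delta)\le6^k\prod_iI(b_i/6)$, where

$$I(\omega)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\ \sup_{a\ge0}\ \omega^ag(a)\,e^{-(z-a)^2/2}\,dz .$$

Let $\omega\le1/6$ and $z_0=\ln\frac1{2\omega}>1$.

For $z\le z_0$, use $-(z-a)^2/2\le-z^2/2+za$ and apply (3) with $x=\omega e^z\le1/2$. The supremum is at most $e^{-z^2/2}(1+2\omega e^z)$. This range contributes at most $1+2\sqrt e\,\omega$.

For $z>z_0$, write $\omega^a=2^{-a}e^{-z_0a}$ and apply (3) with $x=1/2$. The supremum is at most

$$2\sup_a e^{-z_0a-(z-a)^2/2}=2e^{z_0^2/2-z_0z}.$$

This range contributes at most

$$\frac{2e^{-z_0^2/2}}{z_0\sqrt{2\pi}}\le0.8\,e^{1/2-z_0}=1.6\sqrt e\,\omega .$$

Therefore $I(\omega)\le1+6\omega$, and $W(\Delta)\le6^k\prod_i(1+b_i)\le(6e)^k$.

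(b) Since $F_K(z)\le F(D,z)$, integration gives $W(K)\ge e^{-\rho(kD)}$. The $i$-th term of $\rho(a)$ equals

$$a_i\ln\frac{a_i}{(1+a_i)b_i}-\ln(1+a_i),$$

which is at most $a_i\ln(\min\{1,a_i\}/b_i)$. ∎

We now define the factor that takes the place of $Z_t$. Fix $\ell\ge24$ and let $\delta=2\ell e^{-\ell/6}<1$. Put

$$\zeta(r)=\begin{cases}\sqrt{1-r_+^2}&\text{if }k\le2,\\[4pt] \Big(1-\min\big\{r_+,\tfrac1{\ell\sqrt k}\big\}^2\Big)^{(1-\delta)/2}&\text{if }k>2.\end{cases}$$

**Lemma 2** *Let $K\subseteq\Delta$ be nonempty, closed and convex. Let $u\in[-1,1]^m$, $r=\operatorname{center}(K)\cdot u$ and $K'=\{D\in K:D\cdot u\le0\}$. Then*

$$W(K')\le\zeta(r)^k\,W(K).$$

**Proof:** We may assume $r>0$. Draw $z$ with density proportional to $e^{-F_K(z)}$. Write $P=P_K(z)$ and $X=P\cdot u$, so that $\mathbb EX=r$.

*Step 1: an inequality for fixed $z$.* Let $\Phi(D)=\sum_iD(i)\ln D(i)$. The function $J(D)=F(D,z)-k\Phi(D)$ is convex, since its second derivative in $a_i=kD(i)$ is $1-1/(1+a_i)\ge0$. For $D\in K$ and $0<\theta\le1$, the minimality of $P$ and the convexity of $J$ give

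$$0\le k\,\frac{\Phi(P+\theta(D-P))-\Phi(P)}{\theta}+J(D)-J(P).$$

As $\theta\downarrow0$, the quotient tends to $\Phi(D)-\Phi(P)-\mathrm{KL}(D\|P)$. Hence

$$F(D,z)\ge F_K(z)+k\,\mathrm{KL}(D\|P)\qquad(D\in K). \tag{4}$$

For $D\in K'$ and $\alpha\ge0$, the variational inequality for relative entropy and the convexity of the exponential give

$$\mathrm{KL}(D\|P)\ge-\alpha\,D\cdot u-\ln\sum_iP(i)e^{-\alpha u(i)}\ge-\ln(\cosh\alpha-X\sinh\alpha).$$

Optimizing $\alpha$ gives $\mathrm{KL}(D\|P)\ge-\frac12\ln(1-X_+^2)$. With (4), this yields

$$\frac{W(K')}{W(K)}\le\mathbb E\,(1-X_+^2)^{k/2}. \tag{5}$$

If $k\le2$, the function $(1-x_+^2)^{k/2}$ is concave on $[-1,1]$, and Jensen's inequality finishes the proof.

Now let $k>2$. Set

$$\bar r=\min\Big\{r,\frac1{\ell\sqrt k}\Big\},\qquad \mu=\sqrt k\,\bar r\le\frac1\ell,\qquad Y=\sqrt k\,X,\qquad \psi(y)=1-\Big(1-\frac{y_+^2}k\Big)^{k/2}.$$

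Then $\mathbb EY\ge\mu$, and the right side of (5) is $1-p$ with $p=\mathbb E\psi(Y)$. If $p\ge\psi(\mu)$ we are done. So assume $p<\psi(\mu)$, and note that $\psi(\mu)\le\mu^2/2\le1/1152$. The function $\psi$ is nonnegative and nondecreasing, with $\psi(1)\ge1-e^{-1/2}>1/3$. Therefore $\Pr(Y\ge1)\le3p<0.003$.

*Step 2: $Y$ has an exponential upper tail.* Let

$$K^s=\{D\in K:\sqrt k\,D\cdot u\ge s\},\qquad G(s)=W(K^s)/W(K).$$

The function $G$ is nonincreasing. The function $(s,z)\mapsto F_{K^s}(z)$ is convex, being a partial minimum of a jointly convex function over a convex set. Prékopa's theorem [15] states that marginals of log-concave functions are log-concave. Hence $G$ is log-concave. Moreover,

$$\Pr(Y\ge s)\le G(s)\le\mathbb E\,e^{-(s-Y)_+^2/2}. \tag{6}$$

The first inequality holds because $F_{K^s}(z)=F_K(z)$ whenever $Y\ge s$. The second follows from (4) and Pinsker's inequality, which gives $\mathrm{KL}(D\|P)\ge\frac12(D\cdot u-X)^2$.

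Let $R(s)=\Pr(Y\ge s)$. Since $\Pr(R(Y)\le v)\le v$ for $v\in[0,1]$, we have $\mathbb E\ln R(Y)\ge-1$. By Jensen's inequality and (6),

$$\ln G(0)\ge\ln G(\mathbb EY)\ge\mathbb E\ln G(Y)\ge-1 .$$

Also by (6), $G(4)\le\Pr(Y\ge1)+e^{-9/2}<e^{-3}$. The concavity of $\ln G$ now gives $G(s)\le e^{-1-s/2}$ for all $s\ge4$. Taking $y_0=1/(3\mu)\ge8$, we obtain

$$\mathbb E(Y-y_0)_+\le\int_{y_0}^\infty G(s)\,ds\le\frac2e\,e^{-1/(6\mu)}. \tag{7}$$

*Step 3: a tangent bound.* For $0<y\le1$,

$$\psi'(y)=y\Big(1-\frac{y^2}k\Big)^{k/2-1},\qquad\psi''(y)=\Big(1-\frac{y^2}k\Big)^{k/2-2}\Big(1-\frac{k-1}ky^2\Big)\ge0 .$$

So $\psi$ is convex on $[-\sqrt k,1]$, and $0\le\psi'(\mu)\le\mu$. Let $\tau$ be its tangent line at $\mu$.

We claim that $\psi(y)\ge\tau(\min\{y,y_0\})$ on $[-\sqrt k,\sqrt k]$. For $y\le1$ this is convexity. For $y>1$, the right side is at most $\tau(0)+\mu y_0\le1/3<\psi(y)$.

Taking expectations and using $\mathbb EY\ge\mu$ and (7), we get

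$$p\ge\psi(\mu)-\frac2e\,\mu\,e^{-1/(6\mu)} .$$

The function $xe^{-x/6}$ decreases for $x\ge6$, and $1/\mu\ge\ell$. Hence $\mu e^{-1/(6\mu)}\le\delta\mu^2/2$. Since $2/e\le1-\psi(\mu)$,

$$1-p\le(1-\psi(\mu))\Big(1+\frac{\delta\mu^2}2\Big)\le(1-\bar r^2)^{k/2}e^{\delta k\bar r^2/2}\le(1-\bar r^2)^{(1-\delta)k/2}.\qquad∎$$

Lemma 2 says that, for edges up to $1/(\ell\sqrt k)$, the quantity $W^{1/k}$ shrinks almost as fast as the exponential loss of AdaBoost. The next lemma converts this decrease into a bound on cost.

**Lemma 3** *Let $L>0$ and $\eta>0$. Suppose that $17\prod_t\zeta(r_t)\le\eta$ and that $b_i\ge\eta\min\{1,kc_i/L\}$ for all $i$. Then $\operatorname{cost}(H)<L$.*

**Proof:** Let $L^*$ be the minimum in the last step of Figure 1. Then $\operatorname{cost}(H)\le L^*$, and linear programming duality gives

$$L^*=\max\Big\{\sum_i\lambda_i:\ 0\le\lambda_i\le c_i\text{ for all }i,\ \ \lambda\cdot u_t\le0\text{ for all }t\Big\}.$$

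Suppose that $L^*\ge L$, and let $\lambda$ be optimal. Then $D=\lambda/L^*$ belongs to the final set $K$ and satisfies $D(i)\le c_i/L$. Thus $\min\{1,kD(i)\}/b_i\le1/\eta$, and Lemma 1(b) gives $W(K)\ge\eta^k$.

On the other hand, Lemmas 1(a) and 2 give $W(K)\le\big(6e\prod_t\zeta(r_t)\big)^k<\eta^k$, because $6e<17$. This is a contradiction. ∎

**Theorem 1** *Let $0<\eta\le1$ and $s=k/(2\eta)$. Run TailCost with the base weights*

$$b_i=\eta\quad(i\le s),\qquad b_i=\min\Big\{\eta,\frac{kc_i}{2d(s)}\Big\}\quad(i>s). \tag{8}$$

*If the loop ends early, the cost is zero. Otherwise, whenever $17\prod_{t=1}^T\zeta(r_t)\le\eta$,*

$$\sum_ic_i[\![H(x_i)\ne y_i]\!]\le2\eta\cdot d\Big(\frac k{2\eta}\Big).$$

**Proof:** Each of the two groups of weights sums to at most $k/2$, so the weights are allowed in Figure 1. If the loop ends early, only $\lambda=0$ is feasible in the dual program above, and so $L^*=0$.

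If $d(s)>0$, apply Lemma 3 with $L=2\eta\,d(s)$. If $d(s)=0$, then every $b_i$ equals $\eta$, and Lemma 3 applies to every $L>0$. ∎

The costs of the $\lfloor k/(2\eta)\rfloor$ most expensive examples do not appear in this bound, however large they are. Their number grows exponentially as boosting proceeds.

### 2.3 Choosing $k$

A larger $k$ removes more examples from the bound, but it lowers the largest edge that $\zeta$ can use. We therefore match $k$ to the edge. For $0<\gamma\le1/2$ and $T\ge1$, let

$$\kappa=-\tfrac12\ln(1-\gamma^2),\qquad\varepsilon=e^{-\kappa T},\qquad\Lambda=2+\gamma^2T,\qquad\ell=48+12\ln\Lambda . \tag{9}$$

Note that $\gamma^2/2\le\kappa\le2\gamma^2/3$, so $\Lambda\le2+2\ln(1/\varepsilon)$.

**Corollary 1** *Suppose that $r_t\ge\gamma$ in every round and that $\varepsilon\le1/18$. With $k=1/(\gamma\ell)^2$ and $\eta=18\varepsilon$ in (8), TailCost satisfies*

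$$\operatorname{cost}(H)\le36\,\varepsilon\cdot d\Big(\frac1{36\,\ell^2\gamma^2\varepsilon}\Big).$$

**Proof:** In both cases of its definition, $\zeta(r_t)\le(1-\gamma^2)^{(1-\delta)/2}$. We have $\ell e^{-\ell/12}\le48e^{-4}$ and $e^{-\ell/12}=e^{-4}/\Lambda$. Hence $\delta\le96e^{-8}/\Lambda$ and $\delta\kappa T<0.03$. It follows that $17\prod_t\zeta(r_t)\le17e^{0.03}\varepsilon\le18\varepsilon$, and Theorem 1 applies. ∎

### 2.4 Example

For $c_i=i^{-s}$ with $s>1$, we have $d(x)=O_s(x^{1-s})$. Corollary 1 gives cost $O_s\big(\varepsilon^s(\gamma\ell)^{2s-2}\big)$, whereas $d\varepsilon$ has order $\varepsilon$.

For $c_i=2^{-i}$, we have $d(x)\le2^{1-x}$. For fixed $\gamma$, the cost of TailCost is then at most $\exp(-e^{(\kappa-o(1))T})$, uniformly in $m$.

In the second case the gap is between the algorithms themselves. Let $m\ge T+3$ and $\gamma=1/4$. Define $h$ by $y_ih(x_i)=1/2$ for $i\le T+2$ (the head) and $y_ih(x_i)=-1/2$ for the other examples (the tail). The weak learner returns $h$ whenever its edge is at least $1/4$, and a perfect hypothesis otherwise.

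Run AdaCost from $D_1(i)\propto c_i$, with any adjustment function $\beta$ with values in $[0,1]$ and the closed-form $\alpha_t$ of [5, Eq. (9)]. Then $|\alpha_t|\le\frac12\ln3$, so the ratio of tail weight to head weight grows by a factor of at most $\sqrt3$ per round. This ratio starts below $2^{-T-1}$, and therefore stays below $1/4$ in all $T$ rounds.

Consequently every round returns $h$. The final vote misclassifies the whole head or the whole tail, at a cost of at least $2^{-T-3}$. The case $\beta\equiv1$ is cost-proportional AdaBoost.

### 2.5 Applying Tail Costs to Other Boosting Algorithms

Part of the gain is available to any booster through an elementary truncation of its initial weights.

**Proposition 1** *Suppose that, for every initial distribution $D_1$, a booster guarantees $D_1$-weighted error at most $\xi$. For every integer $n\ge0$ with $n\xi<1$, some choice of $D_1$ guarantees*

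$$\operatorname{cost}(H)\le\frac{\xi\,d(n)}{1-n\xi}.$$

**Proof:** Take $L>\xi d(n)/(1-n\xi)$ and $D_1(i)\propto\min\{c_i,L\}$. The truncated costs of the mistakes sum to at most $\xi(nL+d(n))<L$. So no mistake has $c_i\ge L$, and the true cost is also below $L$. The cost takes only finitely many values, so an $L$ close enough to the stated bound proves the claim. ∎

The case $n=0$ is the bound $d\xi$. With the best $n$, Proposition 1 is therefore never worse than the known guarantee of AdaBoost or of boost-by-majority. It removes about $1/\xi$ examples from the sum. Up to logarithmic factors in $1/\varepsilon$, TailCost removes $1/\gamma^2$ times as many, and Section 3 shows that this is the right number.

### 2.6 Alternative Methods

**Unknown horizon.** Let $b^{(j)}$ denote the weights (8) for $\eta=2^{-j}$, and run TailCost with

$$b=\sum_{j\ge0}\frac{b^{(j)}}{(j+1)(j+2)}.$$

These weights are allowed, being a convex combination of allowed weights. Apply Lemma 3 with $\eta=2^{-j}/((j+1)(j+2))$ and the same $L$ that Theorem 1 uses for $b^{(j)}$. For all $T$ and $j$ simultaneously, we get

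$$17\prod_{t=1}^T\zeta(r_t)\le\frac{2^{-j}}{(j+1)(j+2)}\quad\Longrightarrow\quad\operatorname{cost}(H)\le2^{1-j}\,d(2^{j-1}k).$$

With $k=2$, this version needs no knowledge of the horizon or the edges, and its factors are exactly $\sqrt{1-(r_t)_+^2}$.

**Short runs.** Corollary 1 does not cover $\varepsilon>1/18$. There a standard dimension argument is enough.

**Proposition 2** *If the weak learner always has a positive edge, then $T$ calls suffice to find a vote with real coefficients and cost at most $d(T)$.*

**Proof:** Keep only the first $n=\min\{T,m\}$ examples. As long as some distribution $D$ on them is orthogonal to all earlier vectors $u_s$, train on $D$. Since $D\cdot u_t>0$, the new vector lies outside the span of the earlier ones in $\mathbb R^n$. After at most $n$ calls, no such distribution exists. By Gordan's theorem of the alternative, some combination $\sum_t\alpha_tu_t$ is then positive in all $n$ coordinates. ∎

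## 3 Lower Bound

### 3.1 Set up

**Weak Learner:** The instances $x_i$ are distinct. A *$\gamma$-weak learner* answers every distribution $D$ with a hypothesis $h:\mathcal X\to[-1,1]$ of edge at least $\gamma$. It may be randomized. We keep $\gamma\le1/2$ and the notation (9).

**Booster:** A booster knows $\mathcal S$, $\gamma$ and $T$, may be randomized, and makes $T$ calls. It outputs $\operatorname{sign}(\sum_t\alpha_th_t)$, where $\alpha\in\mathbb R^T$ may be chosen after all the calls. Let $\mathrm{Opt}(T)$ be the infimum over boosters of the worst expected cost over $\gamma$-weak learners.

**Relative Deviations:** We use Vapnik's inequality in the form proved in [1]. Let $\mathcal A$ be a class of sets of VC dimension at most $T$. Let $\hat\pi$ be the empirical measure of $M\ge T$ independent draws from $\pi$. Together with Sauer's lemma, the inequality gives, for $\nu>0$,

$$\Pr\Big(\exists A\in\mathcal A:\ \pi(A)-\hat\pi(A)>\nu\sqrt{\pi(A)}\Big)\le4\Big(\frac{2eM}T\Big)^Te^{-M\nu^2/4}. \tag{10}$$

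We apply it to the sets $A_\alpha=\{v\in\{\pm1\}^T:\alpha\cdot v\le0\}$, which form a class of VC dimension at most $T$.

### 3.2 Results

As in [11], the hard hypotheses are random. We first show that no choice of coefficients helps much on a single random example.

**Lemma 4** *Let $\pi$ be the law of $T$ independent signs of mean $\gamma$. For every $\alpha\in\mathbb R^T$,*

$$\pi(A_\alpha)\ge q:=\frac{\varepsilon}{72\sqrt\Lambda}.$$

**Proof:** Let $\theta=\operatorname{artanh}\gamma\le1.1\gamma$ and $S(v)=\sum_tv_t$. Then $\pi(v)=2^{-T}\varepsilon\,e^{\theta S(v)}$. At least one of $v$ and $-v$ lies in $A_\alpha$. Hence, for uniformly random signs,

$$\pi(A_\alpha)\ge\frac\varepsilon2\,\mathbb E\,e^{-\theta|S|}\ge\frac\varepsilon{2e}\Pr(|S|\le1/\theta).$$

It suffices to show that $\Pr(|S|\le1/\theta)\ge1/(13\sqrt\Lambda)$, because $26e<72$.

Chebyshev's inequality gives $\Pr(|S|\le\sqrt{2T})\ge1/2$. This settles the case $1/\theta\ge\sqrt{2T}$.

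Otherwise, consider the integers with the parity of $T$. On them, $\Pr(S=s)$ is nonincreasing in $|s|$. For $x\ge1$, the interval $[-x,x]$ contains between $x/2$ and $2x$ of them. Since $1/\theta\ge1$,

$$\Pr(|S|\le1/\theta)\ge\frac12\cdot\frac{1/(2\theta)}{2\sqrt{2T}}\ge\frac1{13\sqrt\Lambda}.\qquad∎$$

**Theorem 2** *For every cost vector and every $T\ge1$, there is a $\gamma$-weak learner with $\pm1$-valued hypotheses that has the following property. Against any booster, with probability at least $1/2$, every weighted vote of the $T$ returned hypotheses has cost at least*

$$\frac q2\cdot d\Big(\frac{224\,\Lambda T}q\Big).$$

**Proof:** Let $s=224\Lambda T/q$ and $M=\lceil s\rceil$. We may assume $d(s)>0$, so that $m\ge M$. Split the examples into $M$ blocks according to their index modulo $M$. Because the costs are sorted, every block has cost at least

$$c_M+c_{2M}+\cdots\ \ge\ \frac1M\sum_{i\ge M}c_i\ \ge\ \frac{d(s)}M. \tag{11}$$

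Given a distribution with block masses $w_1,\dots,w_M$, the weak learner draws independent signs $v_1,\dots,v_M$ of mean $\gamma$, conditioned on $\sum_jw_jv_j\ge\gamma$. It returns $h(x_i)=y_iv_j$ for $i$ in block $j$. This hypothesis has edge at least $\gamma$.

The conditioning event has probability at least $1/12$. To see this, let $V=\sum_jw_j(v_j-\gamma)$ and $\sigma^2=\mathbb EV^2>0$, both before conditioning. We have

$$\mathbb E(v_j-\gamma)^4=(1-\gamma^2)(1+3\gamma^2)\le3(1-\gamma^2)^2,$$

so $\mathbb EV^4\le3\sigma^4$. Hölder's inequality then gives $\mathbb E|V|\ge\sigma/\sqrt3$. Since $\mathbb EV=0$, the Cauchy–Schwarz inequality gives

$$\frac{\sigma}{2\sqrt3}\le\mathbb EV_+\le\sigma\sqrt{\Pr(V>0)},$$

which proves the claim.

Fix the random bits of the booster. The answers form a $T\times M$ sign matrix. By the claim, the probability of any given matrix is at most $12^T$ times its probability under independent entries of mean $\gamma$.

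Call a matrix *bad* if some $A_\alpha$ contains fewer than $qM/2$ of its columns. Under independent entries, the columns are independent draws from $\pi$. Lemma 4 and (10) with $\nu=\sqrt q/2$ bound the probability of a bad matrix in that case. In the actual interaction, this probability is therefore at most

$$4\,(24ex)^Te^{-Txq/16}\le\tfrac12\big(192\,e\,x\,e^{-xq/16}\big)^T,\qquad x=M/T. \tag{12}$$

Since $\Lambda\ge2$,

$$\ln\frac{6144}q\le13.1+\tfrac12\ln\Lambda+\tfrac23(\Lambda-2)\le7\Lambda\le\frac{xq}{32}.$$

Applying $1+\ln y\le y$ to $y=xq/32$, we get

$$\ln(192\,e\,x)\le\ln\frac{6144}q+\frac{xq}{32}\le\frac{xq}{16}.$$

So (12) is at most $1/2$. If the matrix is not bad, every vote misclassifies at least $qM/2$ whole blocks, and (11) completes the proof. ∎

The upper and lower bounds now take the same form.

**Theorem 3** *For every cost vector, every $0<\gamma\le1/2$ and every $T\ge1$,*

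$$\eta_-\,d(T/\eta_-)\ \le\ \mathrm{Opt}(T)\ \le\ \eta_+\,d(T/\eta_+),\qquad\text{where}\quad\eta_-=\frac{\varepsilon}{2^{14}\Lambda^{3/2}},\quad\eta_+=36\,\Lambda\ell^2\varepsilon .$$

**Proof:** By Theorem 2, $\mathrm{Opt}(T)\ge\frac q4\,d(224\Lambda T/q)$. The lower bound follows because $\eta_-\le q/(224\Lambda)$ and $d(\cdot)$ is nonincreasing.

If $\varepsilon\le1/18$, the upper bound follows from Corollary 1, since $\eta_+\ge36\varepsilon$ and $T/\eta_+\le1/(36\ell^2\gamma^2\varepsilon)$. If $\varepsilon>1/18$, then $\eta_+\ge1$, and it follows from Proposition 2. ∎

Measured in rounds, the remaining gap is of lower order.

**Corollary 2** *There is an absolute constant $N_0$ such that the following holds for every cost vector, every $0<\gamma\le1/2$ and every $L>0$. Let $T^*$ be the least $T\ge1$ with $\mathrm{Opt}(T)<L$, and let $N=\sum_i\min\{\gamma^2,c_i/L\}$. If $N\ge N_0$, then*

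$$|\kappa T^*-\ln N|\le3\ln\ln N .$$

**Proof:** For the upper bound, let $n$ be the number of examples with $c_i>\gamma^2L$. Then $N=\gamma^2n+d(n)/L$, so $n\le N/\gamma^2$ and $d(n)\le NL$.

Take $T=\lfloor(\ln N+3\ln\ln N)/\kappa\rfloor$. Then $\varepsilon=O(1/(N\ln^3N))$, $\Lambda=O(\ln N)$ and $\ell=O(\ln\ln N)$, all with absolute constants. For large $N$ we thus have $\eta_+<1/N$ and $\gamma^2T\ge1$. Hence $T/\eta_+\ge n$, and Theorem 3 gives $\mathrm{Opt}(T)\le\eta_+NL<L$.

For the lower bound, take any $T$ with $\kappa T\le\ln N-3\ln\ln N$. Then $\varepsilon\ge(\ln^3N)/N$ and $\Lambda\le2+2\ln N$. So $\eta_-\ge2\Lambda/N$ for large $N$.

The number $s=T/\eta_-$ therefore satisfies $\gamma^2s\le N/2$. Since $N\le\gamma^2s+d(s)/L$, we get $d(s)\ge NL/2$. Theorem 3 gives $\mathrm{Opt}(T)\ge\Lambda L\ge L$. ∎

## 4 Conclusion

We asked how the best guarantee of boosting depends on the individual misclassification costs. The total cost in the AdaCost bound can be replaced by the cost outside roughly the $T/\varepsilon$ most expensive examples, and no weighted vote can do substantially better. Equivalently, for a target cost $L$, each example should be charged at most $\gamma^2L$. The resulting sum fixes the optimal number of rounds up to a lower-order term.

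A polylogarithmic gap remains between $\eta_-$ and $\eta_+$. On very large samples with equal costs and binary hypotheses, boost-by-majority is sharper than Corollary 1 by a factor of order $\sqrt\Lambda$, an advantage that Proposition 1 retains. Our constants are not optimized. The center in (2) is an expectation under a log-concave density, and we have neither analyzed the time needed to approximate it nor tested the algorithm on data.

## References

[1] M. Anthony and J. Shawe-Taylor. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217.

[2] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran and M. Thiessen. (2025). Of dice and games: A theory of generalized boosting. In *COLT*. arXiv:2412.08012.

[3] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran and M. Thiessen. (2026). Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696.

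[4] A. Demiriz, K. Bennett and J. Shawe-Taylor. (2002). Linear programming boosting via column generation. *Machine Learning*, 46:225–254.

[5] W. Fan, S. Stolfo, J. Zhang and P. Chan. (1999). AdaCost: Misclassification cost-sensitive boosting. In *ICML*.

[6] Y. Freund. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285.

[7] Y. Freund and R. Schapire. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139.

[8] A. Grønlund, K. G. Larsen and A. Mathiasen. (2019). Optimal minimal margin maximization with boosting. arXiv:1901.10789.

[9] B. Grünbaum. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261.

[10] H. Hadwiger. (1975). Das Wills'sche Funktional. *Monatshefte für Mathematik*, 79:213–221.

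[11] P. Klein and N. Young. (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4):1154–1172.

[12] I. Landesa-Vázquez and J. L. Alba-Castro. (2012). Shedding light on the asymmetric learning capability of AdaBoost. *Pattern Recognition Letters*. arXiv:1507.02084.

[13] H. Masnadi-Shirazi and N. Vasconcelos. (2011). Cost-sensitive boosting. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33:294–309.

[14] N. Nikolaou, N. Edakunni, M. Kull, P. Flach and G. Brown. (2016). Cost-sensitive boosting algorithms: Do we really need them? *Machine Learning*, 104:359–384.

[15] A. Prékopa. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343.

[16] R. Schapire. (2001). Drifting games. *Machine Learning*, 43:265–291.

[17] R. Schapire and Y. Singer. (1999). Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37:297–336.

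[18] Y. Sun, M. Kamel, A. Wong and Y. Wang. (2007). Cost-sensitive boosting for classification of imbalanced data. *Pattern Recognition*, 40(12):3358–3378.

[19] M. Warmuth, K. Glocer and G. Rätsch. (2007). Boosting algorithms for maximizing the soft margin. In *NIPS*, pp. 1585–1592.

[20] M. Warmuth, J. Liao and G. Rätsch. (2006). Totally corrective boosting algorithms that maximize the margin. In *ICML*.
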